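# ON THE ORDERING OF LOCAL SOLUTIONS OF TRUST REGION SUBPROBLEMS WITH SEVERAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function has at most one local-nonglobal minimizer on a ball. On the intersection of two ellipsoids, the number of its local minimizers can grow with the dimension. We show that a dimension-free bound survives, for any number $m$ of convex quadratic constraints, when the Lagrange multipliers are ordered. Call a sequence of KKT points with distinct objective values a chain if their multipliers are componentwise nondecreasing. If the Hessian of the Lagrangian has a constant number of negative eigenvalues along a chain, then the length of the chain is bounded by a function of $m$ alone. Such a bound therefore also holds for chains of regular local solutions, that is, local solutions with independent active gradients. For the Celis–Dennis–Tapia (CDT) subproblem the longest such chain has exactly four members, which disproves and replaces an ordering theorem of Chen and Yuan. For general $m$, length $2^m$ occurs. Our upper bound is doubly exponential in $m$, and it drops to $1+m2^{m-1}$ if each multiplier vector is at least ten times the preceding one.

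**Key words.** trust region subproblem, CDT subproblem, local solutions, Lagrange multipliers, inertia

**AMS subject classifications.** 90C20, 90C26, 90C46

## 1. Introduction.

We are concerned with the local solutions of the problem

$$\min_{d\in\mathbb R^n}\ \Phi(d)=\tfrac12 d^TBd+g^Td \tag{1.1}$$

subject to

$$q_i(d)\le 0,\qquad i=1,\dots,m, \tag{1.2}$$

where $B$ is symmetric and each $q_i$ is a quadratic function with Hessian $Q_i\succeq0$. A single ball constraint gives the trust region subproblem. The two constraints

$$q_1(d)=\tfrac12(\|d\|^2-\Delta^2),\qquad q_2(d)=\tfrac12(\|A^Td+c\|^2-\xi^2) \tag{1.3}$$

give the CDT subproblem of Celis, Dennis, and Tapia [5], whose multipliers are written $(\lambda,\mu)$.

The case of one ball is well understood. The secular equation for the multiplier has at most two roots between consecutive poles; see Lucidi, Palagi, and Roma [11] for the resulting bound on the number of multipliers. Martínez [12] proved that there is at most one local-nonglobal solution, and Wang and Xia [16] characterized it. For one general quadratic constraint, Ai, Zhang, and Yuan [1] obtained at most two such solutions under a joint definiteness assumption.

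For two constraints, the Hessian of the Lagrangian was studied by Yuan [17] and Peng and Yuan [14]. Further optimality conditions are due to Ai and Zhang [2] and Bomze and Overton [4], and polynomial-time algorithms are given in [3, 7, 15]. A bound like that of Martínez cannot be expected here. Degtyarev, Itenberg, and Kharlamov [9] showed that an intersection of three real quadrics can have on the order of $n^2$ components, and Example 3.1 below is a CDT subproblem with $n+1$ strict local solutions.

The closest earlier work is that of Chen and Yuan [6], who looked instead at how the multipliers are ordered. Their Theorem 7.4 concerns two local solutions of the CDT subproblem whose Hessians are nonsingular and have exactly one negative eigenvalue. It asserts that the multipliers cannot satisfy $\lambda>\lambda'>0$ and $\mu\ge\mu'>0$. We show that this assertion is false, already for $n=2$. We also show that the idea behind it is sound: order restricts the multipliers, independently of the dimension, for every number of constraints.

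Let $h(m)$ be the supremum, over all $n$ and all data, of the length of a sequence of regular local solutions with distinct objective values and componentwise nondecreasing multipliers. We prove that

$$h(1)=2,\qquad h(2)=4,\qquad 2^m\le h(m)\le 2^{2^{O(m)}}. \tag{1.4}$$

For one ball any two multipliers are comparable, so $h(1)=2$ is the part of Martínez's theorem that concerns objective values. The finiteness of $h(m)$ follows from our main result, Theorem 5.3, which is an $m$-constraint counterpart of the bound of two roots between poles. It allows saddle points, inactive constraints, and singular Hessians.

The paper proceeds as follows. Section 2 collects definitions and identities. Section 3 settles the CDT subproblem. It also shows that, for every $m$, a chain has at most three members whose Hessians have at most one negative eigenvalue. Section 4 develops the main tool, an inequality governed by the inertia of the Hessian on $2^m$ tangent spaces. Section 5 contains the upper bounds and section 6 the lower bounds. Open questions are stated in section 7.

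## 2. Some basic results.

Inequalities between vectors are componentwise. We write $M[z]=z^TMz$. The *index* $\operatorname{ind}(M|V)$ is the largest dimension of a subspace of $V$ on which $M$ is negative definite, and we omit $V$ when $V=\mathbb R^n$. Put

$$L(d,\lambda)=\Phi(d)+\sum_i\lambda_iq_i(d),\qquad H(\lambda)=B+\sum_i\lambda_iQ_i. \tag{2.1}$$

Then $\lambda\le\lambda'$ implies $H(\lambda)\preceq H(\lambda')$.

A *KKT pair* $(d,\lambda)$ consists of a feasible $d$ and a vector $\lambda\ge0$ with $\nabla_dL(d,\lambda)=0$ and $\lambda_iq_i(d)=0$ for all $i$. Its index is $\operatorname{ind}H(\lambda)$. A local solution $d$ is *regular* if the gradients of the active constraints are linearly independent. In that case it has a unique multiplier $\lambda$, and [13, Chapter 12]

$$H(\lambda)[z]\ge0\quad\text{if } \nabla q_i(d)^Tz=0 \text{ for all active } i. \tag{2.2}$$

In particular its index is at most $m$. Conversely, suppose that a KKT pair has independent active gradients with positive multipliers, and that (2.2) is strict for $z\ne0$. Then $d$ is a strict local solution, which we call *nondegenerate*. By the implicit function theorem, a nondegenerate solution persists under small changes of the data, and it and its multiplier vary smoothly.

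DEFINITION 2.1. *A* chain *of length $k$ is a sequence of KKT pairs $(d_a,\lambda^a)$, $a=1,\dots,k$, with $\lambda^1\le\dots\le\lambda^k$ and with pairwise distinct values $\Phi_a=\Phi(d_a)$.*

Inactive constraints can be removed from the discussion.

LEMMA 2.2. *Let finitely many KKT pairs $(d_a,\lambda^a)$ be given. There is a problem (1.1)–(1.2) with the same $m$ that has KKT pairs with the same multipliers, values, and indices, at which all constraints are active. Each pair that satisfies (2.2) still does so.*

*Proof.* Introduce one new variable $t_a$ for each pair. Keep $\Phi$, and replace $q_i$ by the convex function

$$\tilde q_i(d,t)=q_i(d)-\sum_a q_i(d_a)\,t_a^2.$$

Every $\tilde q_i$ vanishes at $(d_a,e_a)$, where $e_a$ is the $a$th unit vector. By complementarity, this point is stationary for the new Lagrangian with multiplier $\lambda^a$. For $\lambda\ge0$ the new Hessian is the direct sum of $H(\lambda)$ and a positive semidefinite matrix, so the index is unchanged. Finally, if $(z,t)$ is orthogonal to all the new gradients at $(d_a,e_a)$, then $z$ is orthogonal to the old active gradients at $d_a$. This gives (2.2). □

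In the proofs of upper bounds we therefore assume that *all constraints are active at all pairs considered*. For two such pairs, let

$$\delta=d_b-d_a,\qquad D_i(a,b)=Q_i[\delta]\ge0.$$

Since $q_i(d_a)=q_i(d_b)=0$,

$$-\nabla q_i(d_a)^T\delta=\tfrac12D_i(a,b). \tag{2.3}$$

Since $H(\lambda^b)\delta=\nabla_dL(d_b,\lambda^b)-\nabla_dL(d_a,\lambda^b)$,

$$H(\lambda^b)\delta=-\sum_i(\lambda_i^b-\lambda_i^a)\nabla q_i(d_a). \tag{2.4}$$

Expanding each Lagrangian about its stationary point gives

$$H(\lambda^b)[\delta]=2(\Phi_a-\Phi_b)=-H(\lambda^a)[\delta], \tag{2.5}$$

and hence

$$\sum_i(\lambda_i^b-\lambda_i^a)D_i(a,b)=4(\Phi_a-\Phi_b). \tag{2.6}$$

Thus the values decrease along a chain. For the CDT subproblem this monotonicity is in [6, Lemma 7.2]. For comparable multipliers we write

$$s(a,b)=\sum_i|\lambda_i^b-\lambda_i^a|\,D_i(a,b)=4|\Phi_a-\Phi_b|. \tag{2.7}$$

*Remark* 2.3. The construction in Lemma 2.2 can only increase $D_i(a,b)$. Hence, in the original problem, $\Phi_a>\Phi_b$ whenever $\lambda^a\le\lambda^b$, $d_a\ne d_b$, and $\sum_i(\lambda^b_i-\lambda^a_i)Q_i\succ0$. In particular, if all $Q_i\succ0$, then regular local solutions with distinct comparable multipliers automatically have distinct values.

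## 3. Distribution of local solutions: The CDT subproblem.

We begin with two examples. The first shows that no dimension-free bound holds without an order assumption.

*Example* 3.1. Let $n\ge2$, and write $d=(x_1,\dots,x_n)^T$. Take

$$q_1=\tfrac12\sum_ix_i(x_i-1),\qquad q_2=\tfrac12\sum_i i\,x_i(x_i-1),$$

$$\Phi=\sum_{i<j}(j-i)x_j(1-x_i)+\tfrac12\sum_i\big(i^2-(2n+2)i-1\big)x_i(x_i-1).$$

After a translation this is a CDT subproblem. For $a=0,\dots,n$, put

$$d_a=e_1+\dots+e_a,\qquad (\lambda,\mu)=\big(a^2+a+1,\ 2(n-a)+1\big),\qquad u_i=i-a-\tfrac12.$$

Both constraints are active at $d_a$, and their gradients are independent. The Lagrangian is

$$\sum_{i<j}(j-i)x_j(1-x_i)+\tfrac12\sum_i(u_i^2-\tfrac14)x_i(x_i-1).$$

At $d_a$, the $i$th partial derivative of the first sum is $\frac12(u_i^2-\frac14)\operatorname{sgn}u_i$, and that of the second term is its negative. So $d_a$ is a KKT point.

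A vector $z$ orthogonal to both gradients satisfies $\sum_i|u_i|z_i=0$. For such a $z\ne0$,

$$H[z]=-\sum_{i,j}|u_i-u_j|z_iz_j+\sum_i(u_i^2-\tfrac14)z_i^2\ \ge\ 2\sum_{u_iu_j>0}\min(|u_i|,|u_j|)\,z_iz_j>0,$$

because the matrix of pairwise minima of distinct positive numbers is positive definite. Hence there are $n+1$ nondegenerate local solutions, with pairwise incomparable multipliers. Adding $\varepsilon\sum_ix_i$ to $\Phi$, with $\varepsilon>0$ small, makes their values distinct.

*Example* 3.2. In (1.1) and (1.3), let

$$B=\begin{pmatrix}-11&-8\\-8&-19\end{pmatrix},\quad g=\begin{pmatrix}22\\8\end{pmatrix},\quad A=\begin{pmatrix}0\\1\end{pmatrix},\quad c=-1,\quad \Delta=\sqrt{10},\quad \xi=2.$$

The origin is strictly feasible. Both constraints are active at each point of the following table, and $Hd=-(g+\mu Ac)$ in each row.

| $d^T$ | $(\lambda,\mu)$ | $H$ | index | $\Phi$ |
|---|---|---|---|---|
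| $(3,-1)$ | $(1,1)$ | $\begin{pmatrix}-10&-8\\-8&-17\end{pmatrix}$ | 2 | $23$ |
| $(-1,3)$ | $(9,7)$ | $\begin{pmatrix}-2&-8\\-8&-3\end{pmatrix}$ | 1 | $-65$ |
| $(1,3)$ | $(13,9)$ | $\begin{pmatrix}2&-8\\-8&3\end{pmatrix}$ | 1 | $-69$ |
| $(-3,-1)$ | $(21,15)$ | $\begin{pmatrix}10&-8\\-8&17\end{pmatrix}$ | 0 | $-157$ |

At each point the two gradients span $\mathbb R^2$ and both multipliers are positive. So these are four nondegenerate local solutions, and they form a chain.

The second and third rows contradict [6, Theorem 7.4]. The proof given there adds to $B$ a matrix that annihilates the difference $\delta$ of the two solutions, and it then needs both modified Hessians to be positive semidefinite. By (2.5), the Hessian at the smaller multiplier remains negative along $\delta$. The location theorem [6, Theorem 6.3] does not depend on this argument.

The correct bound for one negative eigenvalue does not involve $m$ at all.

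THEOREM 3.3. *For every $m$, a chain whose first member has index at most one has length at most three.*

*Proof.* Suppose there are four members. Put $G=-H(\lambda^1)$, $\delta_a=d_a-d_1$, and $\sigma_a=2(\Phi_1-\Phi_a)$. By (2.5), $G[\delta_a]=\sigma_a$, and $0<\sigma_2<\sigma_3<\sigma_4$. For $2\le a<b$, (2.5) also gives

$$G[\delta_b-\delta_a]\ge-H(\lambda^a)[d_b-d_a]=\sigma_b-\sigma_a.$$

Expanding the left-hand side, we obtain

$$\delta_a^TG\delta_b\le\sigma_a. \tag{3.1}$$

The matrix $G$ has exactly one positive eigenvalue, so $G=uu^T-R$ with $R\succeq0$. The three numbers $u^T\delta_a$ are nonzero, so two of them, with $a<b$, have the same sign. Two applications of the Cauchy–Schwarz inequality give

$$\delta_a^TG\delta_b\ge\sqrt{(\sigma_a+R[\delta_a])(\sigma_b+R[\delta_b])}-\sqrt{R[\delta_a]R[\delta_b]}\ge\sqrt{\sigma_a\sigma_b}>\sigma_a.$$

This contradicts (3.1). □

LEMMA 3.4. *If the first member of a chain satisfies (2.2), then every later member has index at most $m-1$.*

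*Proof.* Let $b>1$, $\delta=d_b-d_1$, and $v=H(\lambda^b)\delta$. By (2.5), $v^T\delta>0$. The decomposition $\mathbb R^n=\operatorname{span}\{\delta\}\oplus v^\perp$ is orthogonal with respect to $H(\lambda^b)$. Hence $\operatorname{ind}H(\lambda^b)=\operatorname{ind}(H(\lambda^b)|v^\perp)$.

Let $T$ be the subspace orthogonal to all $\nabla q_i(d_1)$. By (2.4), $T\subset v^\perp$, and its codimension in $v^\perp$ is at most $m-1$. On $T$ we have $H(\lambda^b)\succeq H(\lambda^1)\succeq0$, and the claim follows. □

THEOREM 3.5. *We have $h(1)=2$ and $h(2)=4$. The latter value is attained by a CDT subproblem with $n=2$.*

*Proof.* For $m=2$, the second member of a chain of regular local solutions has index at most one by Lemma 3.4. Theorem 3.3 then gives $h(2)\le4$, and Example 3.2 gives equality.

For $m=1$, the second member has index zero, so by (2.5) it has no successor. The minimization of $-d^2+d$ subject to $d^2\le1$ has two regular local solutions with distinct values. □

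The last three rows of Example 3.2 show that Theorem 3.3 is also sharp.

## 4. An inertia inequality.

The proof of Theorem 3.3 uses the two components of the negative cone of a matrix of index one. For a larger index this cone is connected, and a different tool is needed. We start with a Cauchy–Schwarz inequality for indefinite forms.

LEMMA 4.1. *Let $H$ be symmetric, and let $p_1,\dots,p_m,w\in\mathbb R^n$. For $S\subset\{1,\dots,m\}$, put*

$$T_S=\{z\mid p_i^Tz=0,\ i\in S\}.$$

*Assume that for each $S$ there is $z_S\in T_S$ with $Hz_S-w\perp T_S$, and put $\kappa_S=w^Tz_S$. If*

$$H\delta=\sum_i\tau_ip_i,\qquad \tau_i\ge0,\qquad p_i^T\delta\ge0\quad(i=1,\dots,m), \tag{4.1}$$

*then*

$$(w^T\delta)^2\le H[\delta]\,\big(\max_S\kappa_S-\min_S\kappa_S\big). \tag{4.2}$$

*Proof.* We use induction on $m$. If $m=0$, then $w^T\delta=z_\emptyset^TH\delta=0$.

Let $m\ge1$. Condition (4.1) implies $H[\delta]\ge0$, so we may assume $w^T\delta\neq0$. After scaling $w$, we have $w^T\delta=1$. The pairs $(\delta,\tau)$ that satisfy (4.1) and $w^T\delta=1$ form a polyhedron, on which $H[\delta]\ge0$. A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there [10]. It therefore suffices to prove (4.2) at a minimizer $(\delta,\tau)$ of $H[\delta]$.

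*Case* 1. Some $\tau_i$ is zero. Omit $p_i$ and apply the induction hypothesis, which involves only the $\kappa_S$ with $i\notin S$.

*Case* 2. Some $p_i^T\delta$ is zero. Restrict the form $H$ to $T_{\{i\}}$, and project $w$ and the other $p_k$ orthogonally onto this subspace. The induction hypothesis applies there, and it involves only the $\kappa_S$ with $i\in S$.

*Case* 3. All inequalities in (4.1) are strict. Let $F=\{1,\dots,m\}$ and $\zeta=z_\emptyset-z_F$. Then $H\zeta=w-Hz_F$ lies in the span of the $p_i$, and

$$w^T\zeta=\kappa_\emptyset-\kappa_F,\qquad \delta^TH\zeta=\delta^Tw-(H\delta)^Tz_F=1.$$

The vector $u=\zeta-(\kappa_\emptyset-\kappa_F)\delta$ satisfies $w^Tu=0$, and $Hu$ lies in the span of the $p_i$. Hence $\delta+\varepsilon u$, with a corresponding change of $\tau$, stays in the polyhedron for small $|\varepsilon|$. Minimality gives $\delta^THu=0$, that is, $1=(\kappa_\emptyset-\kappa_F)H[\delta]$. This implies (4.2). □

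The numbers $\kappa_S$ can be controlled by inertia.

LEMMA 4.2. *Let $V$ be a subspace and let $\alpha,\beta>0$. Assume that $H-ww^T/\alpha$ and $H+ww^T/\beta$ have the same index on $V$. Then there is $z\in V$ with $Hz-w\perp V$ and $-\beta\le w^Tz\le\alpha$.*

*Proof.* The form $H$ lies between the two given forms, so it has the same index on $V$. Let $U\subset V$ be a subspace of this dimension on which $H$ is negative definite. Suppose that some $v\in V$ has $Hv\perp V$ and $w^Tv\ne0$. Then $H-ww^T/\alpha$ is negative definite on $U\oplus\operatorname{span}\{v\}$, which is impossible. Thus $w$ is orthogonal to the kernel of the restriction of $H$ to $V$, and a vector $z\in V$ with $Hz-w\perp V$ exists.

Put $\kappa=w^Tz=H[z]$, and assume $\kappa\ne0$. The decomposition $V=\operatorname{span}\{z\}\oplus(V\cap w^\perp)$ is orthogonal for all the forms $H+tww^T$, and these forms agree on the second summand. Therefore $\kappa-\kappa^2/\alpha$ and $\kappa+\kappa^2/\beta$ are both negative or both nonnegative. If $\kappa>0$ this gives $\kappa\le\alpha$, and if $\kappa<0$ it gives $\kappa>-\beta$. □

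For a KKT pair $(d_a,\lambda^a)$, define

$$T_S^a=\{z\mid\nabla q_i(d_a)^Tz=0,\ i\in S\},\qquad \pi_a(\lambda)=\sum_{S\subset\{1,\dots,m\}}\operatorname{ind}\big(H(\lambda)\,|\,T^a_S\big). \tag{4.3}$$

The tangent spaces are fixed at $d_a$ while $\lambda$ varies, so each term of $\pi_a$ is nonincreasing in $\lambda$. The main result of this section says, roughly, that a second KKT pair forces $\pi_a$ to jump at a distance from $\lambda^b$ comparable to that of $\lambda^a$.

THEOREM 4.3. *Let $(d_a,\lambda^a)$ and $(d_b,\lambda^b)$ be KKT pairs with comparable multipliers, at which all constraints are active. Let $x,y\in\mathbb R^m_+$ satisfy*

$$\pi_a(\lambda^b-x)=\pi_a(\lambda^b+y). \tag{4.4}$$

*Put $\theta_i=x_iy_i/(x_i+y_i)$, with $\theta_i=0$ if $x_iy_i=0$. Then*

$$\sum_i\theta_iD_i(a,b)\le\tfrac12s(a,b). \tag{4.5}$$

*Proof.* Write $H=H(\lambda^b)$, $\delta=d_b-d_a$, $D_i=D_i(a,b)$, and $\Theta=\sum_i\theta_iD_i$. We may assume $\Theta>0$. Summing over those $i$ with $\theta_i>0$, define

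$$w=\sum\theta_iQ_i\delta,\qquad\alpha=\sum\frac{\theta_i^2D_i}{x_i},\qquad\beta=\sum\frac{\theta_i^2D_i}{y_i}.$$

Then $\alpha,\beta>0$ and $\alpha+\beta=\Theta=w^T\delta$. For every $z$,

$$(w^Tz)^2\le\Big(\sum\theta_i\sqrt{D_i\,Q_i[z]}\Big)^2\le\alpha\sum_i x_iQ_i[z].$$

The same holds with $\beta,y$ in place of $\alpha,x$. Therefore

$$H(\lambda^b-x)\preceq H-ww^T/\alpha\preceq H+ww^T/\beta\preceq H(\lambda^b+y).$$

By (4.4) and the monotonicity of each term of $\pi_a$, these four matrices have the same index on each $T_S^a$. Lemma 4.2 then supplies the vectors $z_S$ of Lemma 4.1 for $p_i=-\nabla q_i(d_a)$, and

$$\max_S\kappa_S-\min_S\kappa_S\le\alpha+\beta=\Theta.$$

If $\lambda^b\ge\lambda^a$, then (2.3) and (2.4) give (4.1). If $\lambda^b\le\lambda^a$, they give (4.1) for $-H$, and replacing $H$ by $-H$ only changes the signs of $z_S$ and $\kappa_S$. In both cases Lemma 4.1 yields $\Theta^2\le|H[\delta]|\,\Theta$. Since $|H[\delta]|=\frac12s(a,b)$ by (2.5), we obtain (4.5). □

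## 5. Distribution of local solutions: General case.

Throughout this section,

$$N=1+\sum_S|S|=1+m2^{m-1},\qquad M=\big((m+1)N\big)^{16}. \tag{5.1}$$

We first treat multipliers of different orders of magnitude.

THEOREM 5.1. *Suppose that the first member of a chain is a regular local solution, and that each multiplier vector is at least ten times the preceding one. Then the chain has length at most $1+m2^{m-1}$.*

*Proof.* Number the members $0,\dots,k$, and put $\tau^j=\lambda^j-\lambda^0$. Then $\tau^{j+1}\ge10\tau^j$. For $j\ge1$, consider Theorem 4.3 with $a=0$, $b=j$, $x=\frac23\tau^j$, and $y=\frac73\tau^j$. Here $\theta=\frac{14}{27}\tau^j$. Since $s(0,j)>0$, inequality (4.5) fails, and so (4.4) fails. Thus

$$\pi_0(\lambda^0+\tfrac13\tau^j)>\pi_0(\lambda^0+\tfrac{10}3\tau^j),\qquad j=1,\dots,k.$$

As $\frac{10}3\tau^j\le\frac13\tau^{j+1}$, the function $\pi_0$ takes at least $k+1$ values on $\{\lambda\ge\lambda^0\}$. On this set (2.2) gives $\operatorname{ind}(H(\lambda)|T_S^0)\le m-|S|$, so that $0\le\pi_0\le N-1$. Hence $k+1\le N$. □

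In a general chain the components of the multiplier can grow at unrelated rates. We therefore impose geometric growth on the objective values only, and we let the base point of $\pi_a$ move.

LEMMA 5.2. *Consider a chain whose members all have the same index. It does not contain $M+1$ members, numbered $0,\dots,M$ in the order of the chain or in the reverse order, such that*

$$s(0,j+1)\ge4096\,s(0,j),\qquad j=1,\dots,M-1. \tag{5.2}$$

*Proof.* Suppose that such members exist. Every component $\lambda_i^j$ is monotone in $j$. Put

$$P(a,b)=\sum_i|\lambda^b_i-\lambda^a_i|\,Q_i\succeq0.$$

Then $s(a,b)=P(a,b)[d_b-d_a]$, and both $P$ and $s$ are additive over adjacent intervals.

*Step* 1. Let $I\subset\{0,\dots,M\}$ be an interval of integers with first element $a$. We claim that it has a subinterval $I'$, with first element $a'$, such that $|I'|\ge|I|/((m+1)N)$ and

$$P(a,a')[d_b-d_a]\ge\tfrac1{12}s(a,b)\qquad\text{for all } b\in I'. \tag{5.3}$$

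Let $r$ be the common index. Then $r-|S|\le\operatorname{ind}(H(\lambda^j)|T_S^a)\le r$ for all $j$. So the monotone sequence $\pi_a(\lambda^j)$ takes at most $N$ values, and it is constant on an interval $\{u,\dots,v\}\subset I$ with at least $|I|/N$ elements. On this interval the sets

$$E(j)=\{i\mid\ |\lambda_i^j-\lambda_i^u|>\tfrac14|\lambda_i^v-\lambda_i^u|\}$$

increase with $j$, so at most $m+1$ different sets occur. Let $I'$ be a longest subinterval on which $E(j)$ equals a fixed set $E$. It has the required size.

Fix $b\in I'$. Apply Theorem 4.3 with $\{\lambda^b-x,\lambda^b+y\}=\{\lambda^u,\lambda^v\}$, and put

$$\tau_i=|\lambda_i^b-\lambda_i^a|,\qquad\gamma_i=|\lambda_i^{a'}-\lambda_i^a|.$$

If $i\notin E=E(b)$, then

$$\theta_i\ge\tfrac34|\lambda_i^b-\lambda_i^u|\ge\tfrac34(\tau_i-\gamma_i).$$

If $i\in E=E(a')$, then

$$\tau_i\le|\lambda_i^u-\lambda_i^a|+|\lambda_i^v-\lambda_i^u|\le|\lambda_i^u-\lambda_i^a|+4|\lambda_i^{a'}-\lambda_i^u|\le4\gamma_i.$$

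In both cases $\theta_i\ge\frac34(\tau_i-4\gamma_i)$. Inequality (4.5) now gives

$$\tfrac34s(a,b)-3P(a,a')[d_b-d_a]\le\tfrac12s(a,b),$$

which is (5.3).

*Step* 2. Apply Step 1 sixteen times, starting from $I_0=\{0,\dots,M\}$. This gives intervals $I_0\supset\dots\supset I_{16}$ with first elements $0=a_0\le\dots\le a_{16}$. By (5.1), $|I_{16}|>1$. Choose $b\in I_{16}$ with $b>a_{16}$, and put $\sigma=s(0,b)>0$. By (5.2), $s(0,a_{16})\le\sigma/4096$.

For $j=0,\dots,15$, let $\|\cdot\|_j$ be the seminorm defined by $P(a_j,a_{j+1})$. Then

$$\|d_{a_{j+1}}-d_{a_j}\|_j^2=s(a_j,a_{j+1})\le\frac{\sigma}{4096},\qquad \|d_{a_{j+1}}-d_0\|_j^2\le s(0,a_{j+1})\le\frac{\sigma}{4096}.$$

Hence $\|d_{a_j}-d_0\|_j\le\sqrt\sigma/32$. Since $b\in I_{j+1}$, (5.3) gives

$$\|d_b-d_{a_j}\|_j^2\ge\frac1{12}\cdot\frac{4095}{4096}\,\sigma>\Big(\frac9{32}\Big)^2\sigma.$$

By the triangle inequality, $\|d_b-d_0\|_j>\sqrt\sigma/4$. Summing the squares, we obtain

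$$\sigma<\sum_{j=0}^{15}\|d_b-d_0\|_j^2=P(0,a_{16})[d_b-d_0]\le P(0,b)[d_b-d_0]=\sigma,$$

a contradiction. □

We can now prove the main theorem. Put

$$C(m)=2^{26M}=2^{2^{O(m)}}. \tag{5.4}$$

THEOREM 5.3. *For any problem (1.1)–(1.2) with $m$ convex quadratic constraints, in any dimension, a chain whose members all have the same index has length at most $C(m)$.*

*Proof.* We use a standard pigeonhole extraction. Suppose that the set $X_0$ of objective values of the chain has more than $2^{26M}$ elements.

Given $X_j$, of diameter $\ell_j>0$, divide its convex hull into $2^{13}$ equal closed intervals. Let $X_{j+1}$ consist of the points of $X_j$ in a most populated one. This interval lies in one half of the hull. Hence one of the two extreme points of $X_j$, say $y_j$, is at distance at least $\ell_j/2$ from $X_{j+1}$. Since $|X_j|>2^{13(2M-j)}$, the construction continues up to $X_{2M}$.

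Choose $z\in X_{2M}$. For $0\le j<j'<2M$,

$$|y_j-z|\ge\ell_j/2\ge4096\,\ell_{j+1}\ge4096\,|y_{j'}-z|>0.$$

At least $M$ of the points $y_j$ lie on the same side of $z$. Number $z$ and $M$ of these points by increasing distance from $z$. By (2.7), the corresponding members of the chain satisfy (5.2). This contradicts Lemma 5.2. □

COROLLARY 5.4. *A chain whose first member has index at most $r$ has length at most $(r+1)C(m)$. In particular, $h(m)\le(m+1)C(m)$.*

*Proof.* The index is nonincreasing along a chain, and it is at most $m$ at a regular local solution. □

*Remark* 5.5. If there is a strictly feasible point, then every local solution $d^*$, regular or not, has some multiplier of index at most $m$. The bound $(m+1)C(m)$ applies to chains of such pairs.

This follows from the usual penalty argument. Minimize $\Phi+\rho\sum_i(q_i)_+^3+\|d-d^*\|^4$ on a small closed ball around $d^*$, and let $\rho\to\infty$. The minimizers tend to $d^*$. The numbers $\lambda_i=3\rho(q_i)_+^2$ stay bounded by convexity and strict feasibility, so they accumulate at a multiplier of $d^*$. At the minimizers, $H(\lambda)+o(1)$ is positive semidefinite on the subspace orthogonal to the $m$ constraint gradients. The limit therefore has index at most $m$.

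The next corollary shows that local solutions occupy a thin part of the dual space, whatever the dimension.

COROLLARY 5.6. *Assume that some $Q_i$ is positive definite. Partition each axis of $\mathbb R_+^m$ into $\nu$ arbitrary intervals. At most $h(m)\big(\nu^m-(\nu-1)^m\big)$ of the resulting $\nu^m$ cells contain the multiplier of a regular local solution. For the CDT subproblem this number is $8\nu-4$.*

*Proof.* The cells fall into $\nu^m-(\nu-1)^m$ diagonals in the direction $(1,\dots,1)$. Multipliers in different cells of one diagonal are strictly ordered in every component. By regularity they belong to different points, so by Remark 2.3 they form a chain. □

## 6. Construction of long chains.

We now show that the bound in Theorem 5.1 is sharp up to a factor of order $m$. The construction starts from an increasing path of $m\times m$ matrices. Solutions of homogeneous linear complementarity problems along the path are turned into local solutions, each on its own scale.

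LEMMA 6.1. *Let $K_0$ be a symmetric $m\times m$ matrix, let $w_1,\dots,w_\ell\in\mathbb R_+^m$, and put $K_j=K_{j-1}+w_jw_j^T$. Assume that for each $j$ there are $\vartheta_j\in(0,1)$ and $y_j\in\mathbb R_+^m$, with $w_j^Ty_j>0$, such that $v_j=(K_{j-1}+\vartheta_jw_jw_j^T)y_j$ satisfies*

$$v_j\ge0,\qquad v_j^Ty_j=0,\qquad v_j+w_j>0. \tag{6.1}$$

*Then, for every $\rho>1$, there is a problem (1.1)–(1.2) in $\mathbb R^{m+\ell}$, with all $Q_i\succ0$, that has a chain of $\ell+1$ nondegenerate local solutions. Their multipliers satisfy $\lambda^{j+1}>\rho\lambda^j>0$, and their indices are at most $\operatorname{ind}K_0$.*

*Proof.* The function $(\alpha-1)(2\alpha-1)/(2\alpha^2)$ takes every value in $(0,1)$ on $(1,\infty)$. So we can scale $y_j$ in such a way that $\alpha_j=w_j^Ty_j$ satisfies

$$\alpha_j>1,\qquad2\vartheta_j\alpha_j^2=(\alpha_j-1)(2\alpha_j-1). \tag{6.2}$$

By (6.1), $K_{j-1}[y_j]=-\vartheta_j\alpha_j^2$.

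For $d=(\eta,z)\in\mathbb R^m\times\mathbb R^\ell$ and $\varepsilon>0$, define

$$F=\tfrac12K_0[\eta]+\tfrac12\sum_{k=1}^\ell(z_k-w_k^T\eta)^2,\qquad q=\sum_{k=1}^\ell\varepsilon^kz_k^2\,y_k-\eta\in\mathbb R^m. \tag{6.3}$$

Let $\Phi=F-e^Tq$, where $e=(1,\dots,1)^T$. The components of $q$ are convex, their gradients are independent everywhere, and $L(d,e+\tau)=F+\tau^Tq$.

The equation $q=0$ determines $\eta$, and so turns $F$ into a function of $z$. Consider a critical point of this function with positive definite Hessian, at which $\tau=\nabla_\eta F\ge0$. It is a nondegenerate local solution with multiplier $e+\tau$. The origin is such a point, with $\tau=0$.

Fix $j\in\{1,\dots,\ell\}$, and substitute

$$\eta=\varepsilon^{-j}\hat\eta,\qquad z_k=\varepsilon^{-(j+k)/2}\zeta_k\quad(k\le j),\qquad z_k=\varepsilon^{-j}\zeta_k\quad(k>j).$$

On $q=0$, the quantities $\hat\eta$, $\varepsilon^{2j}F$, and $\varepsilon^j\tau$ are polynomials in $\zeta$ and $\sqrt\varepsilon$. At $\varepsilon=0$ they become, respectively,

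$$\hat\eta=\sum_{k\le j}\zeta_k^2y_k,\qquad \hat F=\tfrac12K_{j-1}[\hat\eta]+\tfrac12\sum_{k\ge j}(\zeta_k-w_k^T\hat\eta)^2,$$

$$\hat\tau=K_{j-1}\hat\eta-\sum_{k\ge j}(\zeta_k-w_k^T\hat\eta)w_k.$$

Let $\zeta^*$ be the point with $\zeta_k=0$ for $k<j$, $\zeta_j=1$, and $\zeta_k=w_k^Ty_j$ for $k>j$. At this point, by (6.1) and (6.2),

$$\hat\tau=K_{j-1}y_j+(\alpha_j-1)w_j=v_j+\frac{\alpha_j-1}{2\alpha_j}\,w_j>0. \tag{6.4}$$

We check that $\zeta^*$ is a critical point of $\hat F$ with positive definite Hessian. For $k>j$ we may use $\zeta_k-w_k^T\hat\eta$ as a coordinate, and these terms split off as a sum of squares. The remaining function of $\zeta_1,\dots,\zeta_j$ is even in each $\zeta_k$ with $k<j$. So its first derivatives in these variables, and all its mixed second derivatives, vanish at $\zeta^*$. Its second derivative in $\zeta_k$, $k<j$, is $2\hat\tau^Ty_k>0$. Along the $\zeta_j$-axis it equals

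$$\varphi(t)=-\tfrac12\vartheta_j\alpha_j^2t^4+\tfrac12(t-\alpha_jt^2)^2,$$

and (6.2) gives $\varphi'(1)=0$ and $\varphi''(1)=3\alpha_j-2>0$.

By the implicit function theorem, this critical point persists for small $\varepsilon>0$. It gives a nondegenerate local solution with multiplier $\lambda^j=e+\varepsilon^{-j}(\hat\tau+o(1))$, where $\hat\tau$ is the positive vector (6.4). With $\lambda^0=e$, we have $\lambda^{j+1}>\rho\lambda^j$ for all $j<\ell$ once $\varepsilon$ is small enough.

Finally, keep $\Phi$ fixed and add a small positive multiple of $\|d\|^2$ to each $q_i$. The nondegenerate solutions and the strict inequalities persist, and the values are distinct by Remark 2.3. The origin keeps the multiplier $e$. Moreover, $H(\lambda^j)\succeq H(e)\succeq\nabla^2F$, and $\nabla^2F$ is congruent to $\operatorname{diag}(K_0,I)$. This proves the bound on the indices. □

THEOREM 6.2. *For every $m\ge1$ and $\rho>1$, there is a quadratic function on an intersection of $m$ ellipsoids that has a chain of $2^m$ nondegenerate local solutions with $\lambda^{j+1}>\rho\lambda^j>0$. In particular, $h(m)\ge2^m$.*

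*Proof.* We use the matrix $-I$, the standard example of a linear complementarity problem with $2^m$ solutions; see [8] for this theory. Let $w\in\mathbb R^m$ have components $2^{(i-1)/2}$. For a nonempty set $S$, let $w_S$ be obtained from $w$ by setting the components outside $S$ to zero. The numbers $\|w_S\|^2$ are the integers $1,\dots,\ell$, where $\ell=2^m-1$.

Order the sets so that $t_j^*=\|w_{S_j}\|^{-2}$ increases, and choose

$$0=t_0<t_1^*<t_1<\dots<t_\ell^*<t_\ell.$$

In Lemma 6.1, take

$$K_0=-I,\qquad w_j=\sqrt{t_j-t_{j-1}}\;w,\qquad\vartheta_j=\frac{t_j^*-t_{j-1}}{t_j-t_{j-1}},\qquad y_j=w_{S_j}.$$

Then $v_j=(-I+t_j^*ww^T)w_{S_j}=w-w_{S_j}$, and (6.1) holds. □

The same lemma shows that Theorem 3.3 has no analogue, independent of $m$, for index two.

*Example* 6.3. Let $K_0$ have entries $(i-k)^2-\frac12$. Take $\ell=m$, $w_j=y_j=e_j$, and $\vartheta_j=\frac12$. The $j$th component of $v_j$ is zero and the others are positive, so (6.1) holds. The form $K_0[x]$ vanishes whenever $\sum_ix_i=\sum_i i\,x_i=0$, so $\operatorname{ind}K_0\le2$. We obtain a chain of $m+1$ nondegenerate local solutions, all of index at most two.

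## 7. Conclusions and future work.

With two or more convex quadratic constraints, the number of local solutions has no bound independent of the dimension. The length of a chain of regular local solutions does have such a bound. For the CDT subproblem the maximal length is four, and at most three members can have index at most one. For $m$ constraints, when each multiplier vector is at least ten times the preceding one, the maximal length lies between $2^m$ and $1+m2^{m-1}$.

For unrestricted chains we have not determined the growth of $h(m)$. The lower bound $2^m$ is exact for $m=1$ and $m=2$, and we do not know whether it is exact for $m=3$. The second exponential in (5.4) comes only from the extraction in the proof of Theorem 5.3, and it would be interesting to avoid this step.

Corollary 5.6 bounds the number of cells of the dual space that contain multipliers of regular local solutions, but it does not identify these cells. The functions $\pi_a$ can be evaluated by symmetric factorizations. It remains to be seen whether Theorem 4.3 can be turned into a practical test for discarding cells once one local solution is known.

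## REFERENCES

[1] W. AI, M. ZHANG, AND J. YUAN, *New results on the local-nonglobal minimizers of the generalized trust-region subproblem*, arXiv:2409.01697, 2024.

[2] W. AI AND S. ZHANG, *Strong duality for the CDT subproblem: A necessary and sufficient condition*, SIAM J. Optim., 19 (2009), pp. 1735–1756.

[3] D. BIENSTOCK, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

[4] I. M. BOMZE AND M. L. OVERTON, *Narrowing the difficulty gap for the Celis–Dennis–Tapia problem*, Math. Program., 151 (2015), pp. 459–476.

[5] M. R. CELIS, J. E. DENNIS, AND R. A. TAPIA, *A trust region strategy for nonlinear equality constrained optimization*, in Numerical Optimization, P. T. Boggs, R. H. Byrd, and R. B. Schnabel, eds., SIAM, Philadelphia, 1985, pp. 71–82.

[6] X. CHEN AND Y. YUAN, *On local solutions of the Celis–Dennis–Tapia subproblem*, SIAM J. Optim., 10 (1999), pp. 359–383.

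[7] L. CONSOLINI AND M. LOCATELLI, *On the complexity of quadratic programming with two quadratic constraints*, Math. Program., 164 (2017), pp. 91–128.

[8] R. W. COTTLE, J.-S. PANG, AND R. E. STONE, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[9] A. DEGTYAREV, I. ITENBERG, AND V. KHARLAMOV, *On the number of components of a complete intersection of real quadrics*, arXiv:0806.4077, 2008.

[10] M. FRANK AND P. WOLFE, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), pp. 95–110.

[11] S. LUCIDI, L. PALAGI, AND M. ROMA, *On some properties of quadratic programs with a convex quadratic constraint*, SIAM J. Optim., 8 (1998), pp. 105–122.

[12] J. M. MARTÍNEZ, *Local minimizers of quadratic functions on Euclidean balls and spheres*, SIAM J. Optim., 4 (1994), pp. 159–176.

[13] J. NOCEDAL AND S. J. WRIGHT, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

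[14] J. M. PENG AND Y. YUAN, *Optimality conditions for the minimization of a quadratic with two quadratic constraints*, SIAM J. Optim., 7 (1997), pp. 579–594.

[15] S. SAKAUE, Y. NAKATSUKASA, A. TAKEDA, AND S. IWATA, *Solving generalized CDT problems via two-parameter eigenvalues*, SIAM J. Optim., 26 (2016), pp. 1669–1694.

[16] J. WANG AND Y. XIA, *Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem*, SIAM J. Optim., 30 (2020), pp. 1980–1995.

[17] Y. YUAN, *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming, 47 (1990), pp. 53–63.
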